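# A Short Hardness Proof for Popularity in Roommate Diversity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a roommate diversity game, red and blue agents are divided into rooms of equal size, and each agent cares only about the number of red agents in its room. An outcome is popular if it loses no majority vote against another outcome. Ge and Itoh proved that, when the room size is part of the input, it is co-NP-hard to decide whether a popular outcome exists, even for trichotomous preferences.

We give a short proof of this theorem by a direct reduction from Vertex Cover. All but three agents in the reduction have dichotomous preferences. By changing the preferences, we also recover the other two hardness theorems of Ge and Itoh, which concern mixed and strict popularity under dichotomous preferences.

## 1 Introduction

The roommate diversity problem was introduced by Boehmer and Elkind [2]. Agents of two colours must be split into rooms of a given size, and they judge a room by its colour composition alone. Seating two families at the tables of a wedding is a typical example.

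Popularity, which goes back to Gärdenfors [6], asks for an outcome that no other outcome defeats in a vote among the agents. Brandt and Bullinger [3] studied it, together with its strict and mixed variants, in several classes of hedonic games. For additively separable and fractional hedonic games, the exact complexity of deciding existence was found by Bullinger and Gilboa [4] for popularity and by Gilboa [9] for strict popularity.

For roommate diversity games, the hardness results are due to Ge and Itoh [8]; see also Ge's thesis [7]. Their main theorem is the co-NP-hardness of deciding whether a popular outcome exists under trichotomous preferences. Its proof is a reduction from Exact Cover by 3-Sets with twelve families of agents, analysed in nine lemmas, many with nested case distinctions. We know of no other proof. All our comparisons refer to the arXiv version of [8].

### 1.1 Our results

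We reprove the three hardness theorems of [8]. As there, the room size is part of the input.

- It is co-NP-hard to decide whether a game with trichotomous preferences has a popular outcome (Theorem 5).
- Unless P = NP, no polynomial-time algorithm finds a mixed popular outcome in games with dichotomous preferences (Theorem 7).
- It is co-NP-hard to decide whether a game with dichotomous preferences has a strictly popular outcome (Theorem 9).

The only outside result we use is the NP-completeness of Vertex Cover. Theorem 5 is slightly stronger than the original, since only three agents need a third preference level. With at most two such agents, a trichotomous game always has a popular outcome (Proposition 6).

In [8], the intended rooms are enforced by the preferences of padding agents, so the proof must work out the structure of outcomes with few dissatisfied agents. We rely instead on two facts that hold in *every* outcome: the number of rooms is fixed, and at most one room contains a majority of the red agents. The first bounds the size of the vertex cover. The second turns the choice of that majority room into Condorcet's three-voter paradox [5]. The padding agents in our main reduction can therefore be indifferent, and no classification of outcomes is needed.

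Several ideas are inherited. From [8] we take the encoding of a covering problem by approved fractions, and the plan of opposing one "monolithic" outcome to "reduced" outcomes that defeat each other cyclically. Similar plans are used in other settings by Brandt and Bullinger [3] and by Boehmer and Dierking [1]. Padding rooms with indifferent blue agents appears in [2].

## 2 Preliminaries

We use the model of [2, 8], with one change of notation: we write the number $j$ of red agents in a room of size $s$ in place of the fraction $j/s$.

### 2.1 Roommate Diversity Problem

Write $[i,j]=\{i,\dots,j\}$ and $[j]=[1,j]$. A *roommate diversity game* consists of a set $R$ of red agents, a disjoint set $B$ of blue agents, a room size $s$ dividing $|R\cup B|$, and a weak order on $[0,s]$ for each agent in $N=R\cup B$. An *outcome* is a partition of $N$ into *rooms* of size $s$.

The *count* of a room is its number of red agents. The count of an agent in an outcome is the count of its room. An agent compares two outcomes by comparing its counts in them according to its weak order.

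An agent $a$ is *trichotomous* if its order has at most three indifference classes. From best to worst, these are the counts $D_a^+$ that it *approves*, the counts $D_a^n$ about which it is *neutral*, and the counts $D_a^-$ that it *disapproves*. It is *dichotomous* if $D_a^n=\emptyset$. As in the reduction of [8], dichotomous agents are allowed in a trichotomous game. We specify preferences by listing $D_a^+$ and $D_a^n$; all other counts are disapproved.

### 2.2 Popularity

For outcomes $\pi$ and $\pi'$, the *margin* $\phi(\pi,\pi')$ is the number of agents who strictly prefer $\pi$ minus the number who strictly prefer $\pi'$. The outcome $\pi$ is *popular* if $\phi(\pi,\pi')\ge0$ for all $\pi'$. It is *strictly popular* (also called strongly popular) if $\phi(\pi,\pi')>0$ for all $\pi'\ne\pi$.

A *mixed outcome* is a probability distribution on outcomes, given as a list of outcomes with their probabilities. For mixed outcomes $p$ and $q$, let $\phi(p,q)=\sum_{\pi,\pi'}p(\pi)q(\pi')\phi(\pi,\pi')$. We call $p$ a *mixed popular outcome* if $\phi(p,q)\ge0$ for all $q$.

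### 2.3 Vertex Cover Problem

An instance $(H,k)$ of Vertex Cover consists of a graph $H=([n],E)$ with $E\neq\emptyset$ and an integer $k\in[n]$. Edges are two-element subsets of $[n]$. A *solution* is a set of at most $k$ vertices that meets every edge. Deciding whether a solution exists is NP-complete [10].

## 3 Popularity

From $(H,k)$ we build a game that has a popular outcome exactly when $(H,k)$ has no solution.

### 3.1 Roommate Diversity Game

Let $r=6kn+6$, and let the room size be $s=r+|E|+3$. A count, or a room with that count, is *large* if the count lies in $L=[r/2+1,\,r]$. For each residue $t$ modulo 3 and each edge $e$, put

$$L_t=\{j\in L: j\equiv t \pmod 3\},\qquad J_e=\{j:\lfloor j/3\rfloor\in e\}.$$

Thus the counts $3v$, $3v+1$ and $3v+2$ all stand for the vertex $v$. Table 1 lists the agents. Subscripts of $L_t$, $c_t$ and, later, $\pi_t$ are read modulo 3.

| Agents | Colour | Number | $D_a^+$ | $D_a^n$ |
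|---|---|---|---|---|
| Red agents | red | $r$ | $[0,r]$ | $\emptyset$ |
| Edge agents $b_e$, $e\in E$ | blue | $\lvert E\rvert$ | $J_e\cup\{r\}$ | $\emptyset$ |
| Circular agents $c_t$, $t=0,1,2$ | blue | $3$ | $L_t$ | $L_{t+1}$ |
| Filling agents | blue | $ks$ | $[0,r]$ | $\emptyset$ |

*Table 1. Agents and preferences.*

No room has count above $r$, so the red and filling agents approve their counts in every outcome.

**Observation 1.**

1. Every outcome has $k+1$ rooms, and at most one of them is large.
2. Every placement of the non-filling agents in $k+1$ rooms can be completed to an outcome by adding the filling agents.

*Proof.* There are $s$ non-filling agents and $ks$ filling agents. Hence there are $k+1$ rooms, and no placement of the non-filling agents overfills a room. A large room contains more than half of the red agents. ∎

### 3.2 Predefined Outcomes

By Observation 1, it suffices to say where the non-filling agents go.

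#### 3.2.1 Monolithic Outcome

The outcome $\pi_{mon}$ puts all non-filling agents in one room. This room has count $r\in L_0$. Hence $c_1$ disapproves its count, $c_2$ is neutral, and every other agent approves.

#### 3.2.2 Reduced Outcomes

Suppose that $(H,k)$ has a solution. List its vertices as $v_1,\dots,v_k$, with repetitions if necessary. For each residue $t$, choose $d\in\{0,1,2\}$ with $d\equiv-t\pmod 3$, and define an outcome $\pi_t$ with rooms $P_0,\dots,P_k$ as follows.

- Put $3v_i$ red agents in $P_i$ for each $i\in[k]$, and $d$ more in $P_1$.
- Put each edge agent $b_e$ in a room $P_i$ with $v_i\in e$.
- Put the remaining red agents and the three circular agents in $P_0$.

The first step uses at most $3kn+2<r/2$ red agents, so $P_0$ is large. Since $3$ divides $r$, the count of $P_0$ is congruent to $-d\equiv t$. Therefore, **in $\pi_t$ every circular agent has a count in $L_t$, and every edge agent $b_e$ has a count in $J_e$.**

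### 3.3 Hardness

**Lemma 2.** Suppose that $(H,k)$ has no solution. In every outcome with a large room, some edge agent $b_e$ has a count outside $J_e$.

*Proof.* Suppose that every $b_e$ has a count in $J_e$. These counts are at most $3n+2<r/2$, so the edge agents lie in the $k$ rooms that are not large. Each room with count $j$ that contains an edge agent gives a vertex $\lfloor j/3\rfloor$. These at most $k$ vertices meet every edge, a contradiction. ∎

**Lemma 3.** If $(H,k)$ has no solution, then $\pi_{mon}$ is popular.

*Proof.* Let $\pi$ be any outcome. Only $c_1$ and $c_2$ can prefer $\pi$ to $\pi_{mon}$, and we may assume that at least one of them does. That agent has a count in $L_1\cup L_2$ in $\pi$. Since there is only one large room, no room of $\pi$ has a count in $L_0$, and in particular none has count $r$.

It follows that $c_0$ prefers $\pi_{mon}$, and so does the edge agent given by Lemma 2. Hence $\phi(\pi_{mon},\pi)\ge2-2=0$. ∎

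**Lemma 4.** If $(H,k)$ has a solution, then no outcome is popular.

*Proof.* Let $\pi$ be any outcome. Choose $t$ such that the large room of $\pi$, if there is one, has its count in $L_t$. In $\pi$, agent $c_{t+1}$ disapproves its count, and $c_{t+2}$ is at best neutral. In $\pi_{t+2}$, agent $c_{t+1}$ is neutral and $c_{t+2}$ approves. So both prefer $\pi_{t+2}$.

Every non-circular agent approves its count in $\pi_{t+2}$, so only $c_t$ can prefer $\pi$. Hence $\phi(\pi_{t+2},\pi)\ge2-1>0$. ∎

**Theorem 5.** With the room size part of the input, it is co-NP-hard to decide whether a roommate diversity game has a popular outcome. This holds even if all agents are trichotomous and all but three are dichotomous.

*Proof.* The game has room size $s=O(n^2)$ and $(k+1)s=O(n^3)$ agents, and it can be written down in polynomial time. By Lemmas 3 and 4, it has a popular outcome if and only if $(H,k)$ has no solution. ∎

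Hardness also holds if every agent is required to have three nonempty classes. It suffices to make everyone neutral about the count $r+1$, which never occurs.

The next statement is not needed for hardness. It shows that the number three in Theorem 5 is best possible.

**Proposition 6.** If all agents are trichotomous and all but at most two are dichotomous, then a popular outcome exists.

*Proof.* Give a dichotomous agent score $3$ if it approves its count and $0$ otherwise. Give any other agent score $4$, $2$ or $0$ according as it approves, is neutral or disapproves. Let $\pi$ maximise the total score, and let $\pi'$ be any outcome.

Let $\Delta_a$ be the score of $a$ in $\pi'$ minus its score in $\pi$. Then $3\operatorname{sgn}\Delta_a=\Delta_a$ for dichotomous agents, and $3\operatorname{sgn}\Delta_a\le\Delta_a+1$ for the others. Summing gives $3\phi(\pi',\pi)\le\sum_a\Delta_a+2\le2$. As the margin is an integer, $\phi(\pi',\pi)\le0$. ∎

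## 4 Mixed Popularity

In this section and the next, we keep the agents and room size of Section 3.1 and give the agents dichotomous preferences. Observation 1, the outcomes $\pi_t$ and Lemma 2 do not depend on preferences, so they remain available.

Let $w(\pi)$ be the number of agents who approve their count in $\pi$. Call $\pi$ *perfect* if $w(\pi)=|N|$. In a dichotomous game, summing the votes of the agents gives the standard identity

$$\phi(\pi,\pi')=w(\pi)-w(\pi'),\tag{1}$$

which also underlies the treatment of room size two in [8].

### 4.1 Roommate Diversity Game

The red and filling agents approve $[0,r]$, each edge agent $b_e$ approves $J_e$, and the circular agents approve $L$.

### 4.2 Hardness

**Theorem 7.** Unless P = NP, no polynomial-time algorithm finds a mixed popular outcome in every dichotomous roommate diversity game, with the room size part of the input.

*Proof.* Let $p$ be a mixed popular outcome of the game above. One exists by (1): put probability $1$ on an outcome that maximises $w$.

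If $(H,k)$ has a solution, then $\pi_0$ is perfect, and (1) gives

$$0\le\phi(p,\pi_0)=\sum_\pi p(\pi)\bigl(w(\pi)-|N|\bigr).$$

Hence every outcome of positive probability is perfect.

If $(H,k)$ has no solution, then no outcome is perfect. Indeed, the circular agents need a large room, and Lemma 2 then gives an edge agent who disapproves.

So we can decide Vertex Cover by computing $p$, taking any outcome of positive probability, and testing whether it is perfect. ∎

## 5 Strict Popularity

We now arrange that one perfect outcome always exists, and that a second exists exactly when $(H,k)$ has a solution.

### 5.1 Roommate Diversity Game

Let $h=1+2+\dots+k$. By adding isolated vertices and renumbering before building the game, we may assume that $1,\dots,h$ are isolated vertices of $H$. Then $h\le n<r/2$. Hence $r-h$ is large, and every count in $L$ or in a set $J_e$ exceeds $h$.

Use Observation 1 to fix an outcome $\pi_*=\{Q_0,\dots,Q_k\}$ in which $Q_i$ consists of $i$ red agents and $s-i$ filling agents for each $i\in[k]$. The room $Q_0$ has count $r-h$ and contains all edge and circular agents. Table 2 gives the preferences.

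| Agents | $D_a^+$ |
|---|---|
| Agents in $Q_i$, $i\in[k]$ | $\{i\}\cup[h+1,r]$ |
| Red and filling agents in $Q_0$ | $[h+1,r]$ |
| Edge agents $b_e$ | $J_e\cup\{r-h\}$ |
| Circular agents | $L$ |

*Table 2. Dichotomous preferences for strict popularity.*

The outcome $\pi_*$ is perfect.

### 5.2 Hardness

**Lemma 8.** A perfect outcome other than $\pi_*$ exists if and only if $(H,k)$ has a solution.

*Proof.* Given a solution, remove its isolated vertices and build $\pi_0$ from the rest. Every room of $\pi_0$ has count above $h$. Hence $\pi_0$ is perfect, and it differs from $\pi_*$, which has a room of count $1$.

Now suppose that there is no solution, and let $\pi$ be perfect. The circular agents are in a large room, so by Lemma 2 some $b_e$ has a count outside $J_e$. This count must be $r-h$. The other $k$ rooms then contain $h$ red agents in total, so each has a count $j\le h$.

Such a count is approved only if $j\in[k]$, and then only by the $s$ members of $Q_j$. Each of these $k$ rooms is therefore one of $Q_1,\dots,Q_k$, and so $\pi=\pi_*$. ∎

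**Theorem 9.** With the room size part of the input, it is co-NP-hard to decide whether a dichotomous roommate diversity game has a strictly popular outcome.

*Proof.* The game can be built in polynomial time. Since $\pi_*$ is perfect, (1) shows that a strictly popular outcome exists exactly when $\pi_*$ is the only perfect outcome. By Lemma 8, this happens exactly when $(H,k)$ has no solution. ∎

## 6 Conclusion

One construction from Vertex Cover, with three choices of preferences, gives all three hardness theorems of Ge and Itoh. For trichotomous games with unbounded room size, three non-dichotomous agents make the existence of a popular outcome co-NP-hard to decide, while with two it is guaranteed.

The existence problem lies in $\Sigma_2^p$ by the definition of popularity. We have not determined its exact complexity, a question raised in [8]. It would be interesting to know whether it is $\Sigma_2^p$-complete, as it is for the hedonic games of [4].
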